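\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vmin}{v_{\min}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\fmax}{f_{\max}}
\newcommand{\qmax}{q_{\max}}
\newcommand{\rhom}{\rho_{\max}}
\newcommand{\rhocr}{\rho_{\mathrm{cr}}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{hypothesis}{Hypothesis}
\newenvironment{Proof}{\par\noindent{\it Proof.}~}{\hfill$\square$\par\medskip}

\title{Outflow tracking by speed limits over arbitrarily long times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

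\begin{abstract}
We consider the Lighthill-Whitham-Richards model on a road with an entrance queue and a free exit. A time-dependent speed limit multiplies a concave flux $f$. The inflow, the target outflow and the initial density are bounded and bounded away from zero. If $f$ is $C^2$ with $f''(0)<0$ and the flows are Lipschitz, we prove that a bounded speed limit reproduces the target exactly for all times if and only if the number of cars given by the mass balance stays away from zero. The curvature and regularity assumptions are sharp in the scale of power laws. For the Newell-Daganzo flux, in contrast, an arbitrarily small perturbation of a constant inflow can make the optimal quadratic cost grow linearly with the horizon, for every speed range that guarantees free flow. We also treat prescribed free-flow speed ranges, for a road starting from equilibrium, flows with small Lipschitz constant $\eps^2$, and any horizon $T\ge 1/\eps$. For uniformly concave $f$, a convex obstacle problem yields a policy achieving a fraction $1-O(\eps)$ of the largest possible improvement over a constant speed. For the Newell-Daganzo flux this holds up to an additive error.
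\end{abstract}

\section{Introduction}
In this paper, we ask for how long a variable speed limit can hold the outflow of a road on a prescribed target. Traffic is described by the conservation law of Lighthill and Whitham \cite{LW} and Richards \cite{R} (LWR). Its control by speed limits has been approached by numerical optimization on networks \cite{GGK}, by stabilizing feedback \cite{KP} and by linear quadratic design \cite{BS}. In the last two works the speed limit varies from point to point. For discrete models, there are predictive controllers \cite{HDH} and exact convex relaxations \cite{CLS}, the latter using a control in each cell. Attainable sets and demand tracking have also been studied with the inflow as the control \cite{AM,CKW}.

The problem considered here is due to Delle Monache, Piccoli and Rossi \cite{DPR}. The inflow $\In(t)$ is given, one speed limit $v(t)$ acts on the whole road, and the cost is the squared $L^2$ distance between the outflow and a target $f^*(t)$. For the Newell-Daganzo flux in free flow, they proved existence of a minimizer under a total variation bound, computed needle variations of the cost, and compared three policies numerically. They observed that their instantaneous policy, which divides the target by the exit density, has zero cost as long as it does not saturate.

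The difficulty is that a speed chosen to correct the outflow also changes the density of the entering cars. When these cars reach the exit they call for a new correction, and so on. In the absence of a queue, the closed loop is a conservation law whose outgoing flux is fed back to the entrance with gain $\In/f^*$. For boundary feedback of this kind with autonomous gains, well-posedness and stability of entropy solutions are proved in \cite{BCH}, stability requiring a dissipative loop. Here the gain oscillates around one, and the maximum principle only gives a bound on $v$ that is exponential in the number of passages.

We show that the outcome is decided by the curvature of the flux at zero density. Let $M(t)$ be the initial number of cars plus $\int_0^t(\In-f^*)$. All flows and the initial density are assumed bounded and bounded away from zero.
\begin{itemize}
\item \emph{Exact tracking for all times} (Theorem \ref{th:main}). Suppose that $\rho-f(\rho)$ is comparable to $\rho^{1+p}$ and that the flows are $\alpha$-H\"older, with $p\le\alpha\le1$. This includes the Greenshields flux with Lipschitz flows. Then a bounded speed limit tracks the target forever if and only if $\inf M>0$. No smallness is required; shocks, congested initial data and entrance queues are allowed. For $p>\alpha$ the statement is false (Theorem \ref{th:sharp}).
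\item \emph{The speed that is needed} (Theorem \ref{th:slow}). For a uniformly concave flux, a constant initial density, slowly varying flows and $M/L$ in a compact part of the free flow zone, no queue forms. The tracking speed stays close to $f^*/f(M/L)$ for all times, $L$ being the length of the road.
\item \emph{A globally near-optimal policy} (Theorem \ref{th:opt}). For slowly varying flows, long horizons, an equilibrium initial state and a prescribed speed range that guarantees free flow, a convex problem gives a lower bound on the cost of all policies and a policy that almost attains it. For the Newell-Daganzo flux there is an additional additive error.
\item \emph{Resonance for the Newell-Daganzo flux} (Theorem \ref{th:ND}). There are inflows arbitrarily close to a constant target for which the optimal cost grows linearly in time, for every speed range that guarantees free flow.
\end{itemize}
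The main tool is a one-sided Harnack inequality for the closed loop, whose constant does not deteriorate from one passage to the next. It is in the spirit of the estimates of Oleinik \cite{O} and Li and Yau \cite{LY}. Planning by composition and inversion of cumulative quantities, which we use to set up the problem, appears in \cite{PCR}. The fact that transport delays are incompatible with mode locking was pointed out by M\"uller, Otto and Radons \cite{MOR}, and is the idea behind Theorem \ref{th:ND}.

Section \ref{sec:model} presents the model and reduces tracking to a delay equation. Section \ref{sec:policies} analyzes the control policies, and section \ref{sec:tests} gives two resonant test cases. Section \ref{sec:concl} lists what remains open. Two technical lemmas are in the Appendix.

\section{Mathematical model}\label{sec:model}
We first describe the dynamics through cumulative counts of cars, and then state the control problem.

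\subsection{Traffic flow modeling}
The density solves
\begin{equation}\label{eq:lwr}
\rho_t+\big(v(t)f(\rho)\big)_x=0\quad\text{on }\R^+\times[0,L],\qquad \rho(0,\cdot)=\rho_0 .
\end{equation}
Cars arrive at $x=0$ at rate $\In(t)$, wait in a queue if they cannot enter, and leave freely at $x=L$. A \textbf{control policy} is a locally bounded measurable function $v$ with a positive lower bound. The following is assumed throughout.

\begin{hypothesis}\label{hyp:1}
The flux $f$ is Lipschitz and concave on $[0,\rhom]$, with $f(0)=f(\rhom)=0$ and $f'(0)=1$. The initial density satisfies $\rho_0\le\rhom$ and $\rho_0^{\min}:=\operatorname{ess\,inf}\rho_0>0$. The functions $\In,f^*:\R^+\to[\fmin,\fmax]$ are measurable, with $\fmin>0$.
\end{hypothesis}
We write $\qmax=\max f$ and denote by $\rhocr$ the smallest maximizer.

\begin{definition}
The flux has \textbf{order} $p>0$ if there are $c_1,c_2>0$ with
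\begin{equation}\label{eq:order}
c_1\rho^{1+p}\le\rho-f(\rho)\le c_2\rho^{1+p}\qquad\text{on }[0,\rhom].
\end{equation}
It is \textbf{uniformly concave} if it is $C^2$ and $f''\le-\gamma<0$.
\end{definition}
The flux $\rho(1-(\rho/\rhom)^p)$ has order $p$, and every $C^2$ flux with $f''(0)<0$ has order $1$. The Newell-Daganzo flux equals $\rho$ on $[0,\rhocr]$ and is affine on $[\rhocr,\rhom]$. It satisfies the upper bound in \eqref{eq:order} for every $p$, and the lower bound for none.

Set
\[
m_0=\int_0^L\rho_0,\qquad A(t)=m_0+\int_0^t\In,\qquad V(t)=\int_0^tv,
\]
\[
\mathcal K(y,x)=\max_{0\le\rho\le\rhom}\big(yf(\rho)-x\rho\big).
\]
In the variable $y=V(t)$, equation \eqref{eq:lwr} is the uncontrolled LWR model. As usual \cite{D,CB,BH}, its solution is defined as $\rho=-N_x$, where $N$ is given by the Lax-Hopf formula
\begin{multline*}
N(t,x)=\min\Big\{\min_{0\le z\le L}\Big[\int_z^L\rho_0+\mathcal K(V(t),x-z)\Big],\\
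\min_{0\le s\le t}\big[A(s)+\mathcal K(V(t)-V(s),x)\big]\Big\}.
\end{multline*}
The queue is $A(t)-N(t,0)$ and the outflow is $\Out(t)=\frac{d}{dt}N(t,L)$. If $\rho_0\le\rhocr$ and $\In\le\qmax v$, the queue is empty and $\rho\le\rhocr$. We then say that the road is in \emph{free flow}; this is the setting of \cite{DPR}.

We only need the formula at the exit:
\begin{equation}\label{eq:exit}
N(t,L)=\min\Big\{E(V(t)),\ \min_{0\le s\le t}\big[A(s)+K(V(t)-V(s))\big]\Big\},
\end{equation}
where
\[
K(y)=\mathcal K(y,L),\qquad E(y)=\min_{0\le x\le L}\Big[\int_{L-x}^L\rho_0+\mathcal K(y,x)\Big].
\]

\begin{lemma}\label{lem:KE}
Let $q_0=f(\min\{\rho_0^{\min},\rhocr\})$.
\begin{enumerate}
\item[(a)] $K$ is convex, nondecreasing and $\qmax$-Lipschitz. It vanishes on $[0,L]$ and is positive afterwards. Moreover $K(d)\ge df(\rho)-L\rho$, with equality if $\rho<\rhocr$ and $d=L/f'(\rho^+)$.
\item[(b)] $E(0)=0$, $q_0\le E'\le\qmax$, and $\qmax y-L\rhocr\le E(y)\le m_0+K(y)$.
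\item[(c)] If $\rho_0<\rhocr$ is constant and $d_0=L/f'(\rho_0^+)$, then $E(y)=q_0y$ for $y\le d_0$ and $E(y)=m_0+K(y)$ for $y\ge d_0$.
\end{enumerate}
\end{lemma}
\begin{Proof}
Parts (a) and (b) follow directly from the definitions, except for the bound $E'\ge q_0$. Let $x$ be a minimizer for $E(y)$ and let $\theta\in[0,1]$. Test $E(\theta y)$ with $\theta x$. Since $\mathcal K$ is homogeneous of degree one,
\[
E(y)-E(\theta y)\ge(1-\theta)\big(\rho_0^{\min}x+\mathcal K(y,x)\big)\ge(1-\theta)\,q_0y .
\]
For (c), the convex function $x\mapsto\rho_0x+\mathcal K(y,x)$ attains its minimum $q_0y$ at $x=yf'(\rho_0^+)$. When this point exceeds $L$, the minimum over $[0,L]$ is attained at $L$.
\end{Proof}

\subsection{Optimal control problem}
\begin{problem}\label{pb}
Given $T>0$ and $0<\vmin<\vmax$, minimize
\[
J(v)=\int_0^T\big(\Out(t)-f^*(t)\big)^2dt
\]
over the policies with values in $[\vmin,\vmax]$. The infimum is denoted by $J^*(T)$.
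\end{problem}
In \cite{DPR} the total variation of $v$ is also constrained. Our lower bounds hold without that constraint, hence also with it.

A policy is a \textbf{tracking policy} if $\Out=f^*$ a.e.\ on $\R^+$. A tracking policy with values in $[\vmin,\vmax]$ solves Problem \ref{pb} with zero cost for all horizons at once. Under such a policy, the number of cars on the road and in the queue is
\[
M(t)=A(t)-B(t),\qquad B(t)=\int_0^tf^* .
\]
Notice that $M$ is determined by the data.

\subsection{Tracking as a delay equation}
Let $\Phi=A\circ B^{-1}$, so that $\Phi'=(\In/f^*)\circ B^{-1}$. We study the equation
\begin{equation}\label{eq:n}
n(y)=\min\Big\{E(y),\ \min_{0\le z\le y-L}\big[\Phi(n(z))+K(y-z)\big]\Big\},\qquad y\ge0,
\end{equation}
in which the inner minimum is omitted for $y<L$. A point $z\in[0,y-L]$ with $n(y)=\Phi(n(z))+K(y-z)$ is called a \textbf{predecessor} of $y$. We also set
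\[
\mathcal M(y)=\Phi(n(y))-n(y)=M\big(B^{-1}(n(y))\big).
\]

\begin{proposition}\label{prop:n}
Equation \eqref{eq:n} has a unique solution. It is Lipschitz and has the following properties.
\begin{enumerate}
\item[(a)] $n(0)=0$, and $q_0k_-^j\le n'\le\qmax$ on $[0,(j+1)L]$, where $k_-=\min\{1,\operatorname{ess\,inf}\Phi'\}$. If $n(y)<E(y)$, then $y$ has a predecessor $z>0$.
\item[(b)] For all $z,d,y\ge0$,
\begin{gather}
n(z+d)\le\Phi(n(z))+K(d),\label{eq:sub}\\
n(y+2L)-n(y)\ge\min\{\mathcal M(y),\,K(2L),\,2q_0L\}.\label{eq:progress}
\end{gather}
\item[(c)] A tracking policy exists if and only if $M(t)>0$ for all $t$. It is unique, and is given by
\begin{equation}\label{eq:v}
V=n^{-1}\circ B,\qquad v(t)=\frac{f^*(t)}{n'(V(t))}.
\end{equation}
If it is bounded, then $\inf M\ge L\fmin/\|v\|_\infty$.
\end{enumerate}
\end{proposition}
\begin{Proof}
(a) On $[0,L]$ we have $n=E$, by Lemma \ref{lem:KE}(b). Suppose that $n$ is known on $[0,jL]$ with the stated bounds. Then \eqref{eq:n} defines it on $[0,(j+1)L]$. Keeping the same minimizer shows that $n(y+h)\le n(y)+\qmax h$.

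For the lower bound, let $0<h\le y$. If $n(y)=E(y)$, then $n(y)-n(y-h)\ge q_0h$. Otherwise $y$ has a predecessor $z$, which is positive because $E(y)\le\Phi(0)+K(y)$. Put $d=y-z$. If $h\le z$, then
\[
n(y-h)\le\Phi(n(z-h))+K(d)\le n(y)-q_0k_-^jh.
\]
If $h>z$, then
\[
n(y-h)\le E(d)-q_0(h-z)\le\Phi(0)+K(d)-q_0(h-z)\le n(y)-q_0k_-^jh .
\]

(b) For a nondecreasing function $n$ with $n(0)=0$, the right-hand side of \eqref{eq:n} is unchanged if $z$ ranges over all of $[0,y]$. Indeed $K=0$ and $E\le\Phi(0)$ on $[0,L]$. This gives \eqref{eq:sub}.

If $n(y+2L)=E(y+2L)$, the increment in \eqref{eq:progress} is at least $2q_0L$. Otherwise let $z$ be a predecessor of $y+2L$. If $z\ge y$, then $n(y+2L)\ge\Phi(n(y))$. If $z<y$, then by \eqref{eq:sub} and convexity the increment is at least $K(y+2L-z)-K(y-z)\ge K(2L)$.

(c) A policy tracks if and only if $N(\cdot,L)=B$. By \eqref{eq:exit} and the first observation in (b), this means that $B\circ V^{-1}$ solves \eqref{eq:n}. Uniqueness and \eqref{eq:v} follow. In this case \eqref{eq:sub} gives, at $y=V(t)$,
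\[
M(t)=\mathcal M(y)\ge n(y+L)-n(y)>0,
\]
and $n'\ge\fmin/\|v\|_\infty$ gives the last assertion.

Conversely, let $M>0$. If $n$ were bounded, $\mathcal M$ would have a positive limit, contradicting \eqref{eq:progress}. So $n$ is a locally bi-Lipschitz bijection of $\R^+$, and \eqref{eq:v} defines a tracking policy.
\end{Proof}

When the mean density is subcritical, equation \eqref{eq:n} has finite memory.

\begin{lemma}\label{lem:memory}
Assume $0<M\le L\rho_2$ with $\rho_2<\rhocr$, and let $d_2=L/f'(\rho_2^+)$. There is $d_*\ge d_2$, depending only on $f,L,\rho_2$, such that $n(y)<E(y)$ for $y>d_*$, and $y-z\le d_*$ whenever $z$ is a predecessor of $y$.
\end{lemma}
\begin{Proof}
By \eqref{eq:sub} and Lemma \ref{lem:KE}(a), $n(y+d_2)-n(y)\le L\rho_2+K(d_2)=d_2f(\rho_2)$. Since $f(\rho_2)<\qmax$, there is $d_*\ge d_2$ such that for $h>d_*$
\[
n(y+h)-n(y)\le f(\rho_2)(h+d_2)<\qmax h-L\rhocr\le\min\{E(h),K(h)\}.
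\]
The first claim is the case $y=0$. The second follows because a predecessor satisfies $K(y-z)\le n(y)-n(z)$.
\end{Proof}

\section{Control policies}\label{sec:policies}
We analyze two policies. The first is the instantaneous policy of \cite{DPR}. The second replaces the target by the solution of a convex problem, in order to respect prescribed speed bounds.

\subsection{Instantaneous policy}
The quantity $n'(V(t))=\Out(t)/v(t)$ is the trace of $f(\rho)$ at the exit. Thus \eqref{eq:v} is the feedback
\[
v(t)=\frac{f^*(t)}{f(\rho)(t,L^-)},
\]
which is the instantaneous policy without its projection on $[\vmin,\vmax]$. Our main result bounds it independently of the elapsed time.

\begin{theorem}\label{th:main}
Let $f$ have order $p$, and let $\In$ and $f^*$ be uniformly $\alpha$-H\"older on $\R^+$, with $p\le\alpha\le1$. If $M>0$, the tracking policy satisfies
\begin{equation}\label{eq:main}
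\frac{f^*(t)}{\qmax}\le v(t)\le\frac{C\,f^*(t)}{\min\{M(t),1\}}\qquad\text{for a.e. }t\ge0 .
\end{equation}
The constant $C$ depends only on $f,L,\alpha,\fmin,\fmax$, a positive lower bound for $\rho_0$ and an upper bound for the H\"older constants. In particular, a bounded tracking policy exists if and only if $\inf M>0$.
\end{theorem}
\begin{Proof}
The function $\Phi'$ is bounded, bounded away from zero and $\alpha$-H\"older, hence also $p$-H\"older. So there is $H$ such that
\begin{equation}\label{eq:Phi}
\Phi\Big(s+\frac{\sigma}{\Phi'(s)}\Big)-\Phi(s)\le\sigma+H\sigma^{1+p}\qquad(s,\sigma\ge0).
\end{equation}
By Lemma \ref{lem:kernel} of the Appendix, there is $\Lambda$ such that
\begin{equation}\label{eq:Kinc}
K(d+\eta)-K(d)\le\Lambda\eta\big(K'(d^-)+\eta^{1/p}\big)\qquad(d\ge L,\ \eta\ge0).
\end{equation}
Set $\mu=\max\{\Lambda+H,\ \qmax/q_0\}$ and
\[
\psi(h)=e^{\mu h}-1,\qquad \ell(y)=\liminf_{h\to0^+}\frac{n(y)-n(y-h)}{h}.
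\]
We claim the Harnack inequality
\begin{equation}\label{eq:harnack}
n(y+h)-n(y)\le\ell(y)\,\psi(h)\qquad\text{for all }y>0,\ h\ge0,
\end{equation}
and prove it by induction on $\lceil y/L\rceil$.

\smallskip\noindent
\textbf{CASE 1}: $n(y)=E(y)$. This covers $y\le L$. Since $n\le E$, we have $\ell(y)\ge q_0$. Hence $n(y+h)-n(y)\le\qmax h\le q_0\mu h\le\ell(y)\psi(h)$.

\smallskip\noindent
\textbf{CASE 2}: $n(y)<E(y)$. Let $z\in(0,y-L]$ be a predecessor, and put $d=y-z$ and $q=\ell(y)$. For small $h>0$, inequality \eqref{eq:sub} bounds $n(y-h)$ both by $\Phi(n(z-h))+K(d)$ and by $\Phi(n(z))+K(d-h)$. Therefore
\begin{equation}\label{eq:slopes}
q\ge\Phi'(n(z))\,\ell(z),\qquad q\ge K'(d^-).
\end{equation}
Now fix $h\ge0$. The map $h_1\mapsto h_1+(q\psi(h_1))^p$ is a bijection of $\R^+$, so we can write
\[
h=h_1+\eta,\qquad \sigma=q\psi(h_1),\qquad \eta=\sigma^p .
\]
The induction hypothesis at $z$ and \eqref{eq:slopes} give $n(z+h_1)\le n(z)+\sigma/\Phi'(n(z))$. By \eqref{eq:sub}, $n(y+h)\le\Phi(n(z+h_1))+K(d+\eta)$. Using \eqref{eq:Phi}, \eqref{eq:Kinc} and \eqref{eq:slopes}, we obtain
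\begin{align*}
n(y+h)-n(y)&\le\sigma+H\sigma\eta+\Lambda\eta(q+\sigma)\le\sigma+\mu\eta(q+\sigma)\\
&=q\big(\psi(h_1)+\eta\,\psi'(h_1)\big)\le q\,\psi(h),
\end{align*}
where the last step is the convexity of $\psi$. This proves \eqref{eq:harnack}.

\smallskip
Taking $h=2L$ and using \eqref{eq:progress}, we find
\[
\ell(y)\ge\frac{\min\{\mathcal M(y),K(2L),2q_0L\}}{\psi(2L)}.
\]
Since $n'=\ell\le\qmax$ a.e.\ and $\mathcal M(V(t))=M(t)$, formula \eqref{eq:v} gives \eqref{eq:main}. The last assertion follows from Proposition \ref{prop:n}(c).
\end{Proof}

\begin{remark}
The theorem also applies to a finite network, possibly with cycles, in which each road has its own speed limit and entrance queue, and receives an external demand plus fixed fractions of the other outflows. Once all target outflows are prescribed, all inflows are known. If the assumptions hold on every road, the targets are realized simultaneously by bounded speed limits exactly when $\inf M>0$ on every road.
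\end{remark}

\subsection{Slowly varying flows}
The constant in \eqref{eq:main} may be large, and the tracking policy may create a queue. Neither happens when the flows change little during one travel time and the mean density is subcritical.

\begin{theorem}\label{th:slow}
Let $f$ be uniformly concave and let $0<\rho_1<\rho_2<\rhocr$. There are $\eps_0,C>0$, depending only on $f,L,\fmin,\fmax,\rho_1,\rho_2$, with the following property. Suppose that $\rho_0$ is constant, that $\In$ and $f^*$ are $\eps^2$-Lipschitz with $0<\eps\le\eps_0$, and that $L\rho_1\le M\le L\rho_2$ on $\R^+$. Then the tracking policy keeps the road in free flow, and
\begin{equation}\label{eq:slow}
\Big|\frac{f^*(t)}{v(t)}-f\Big(\frac{M(t)}L\Big)\Big|+\Big|\frac{\In(t)}{v(t)}-f\Big(\frac{M(t)}L\Big)\Big|\le C\eps\qquad\text{for a.e. }t\ge0 .
\end{equation}
Moreover $\TV(v;[0,T])\le C(1+T)$ for every $T$.
\end{theorem}
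\begin{Proof}
\textbf{STEP 1}: preliminary bounds. On an interval of length $1/\eps$, the mean of $M'$ is at most $L\rhocr\eps$ in absolute value, and its oscillation is at most $2\eps$. Hence $|M'|\le C\eps$, and
\[
|\Phi'-1|\le C\eps,\qquad|\Phi''|\le C\eps^2,\qquad|\mathcal M'|\le C\eps .
\]
Theorem \ref{th:main} gives $n'\ge q_1>0$, with $q_1$ independent of $\eps\le1$. Let $d_*$ be as in Lemma \ref{lem:memory}.

For $d>L$ we have $K'(d)=f(\rho)$, where $f'(\rho)=L/d$. Thus $K''(d)=L^2/(d^3|f''(\rho)|)$. So $K$, extended by zero to negative arguments, is $C^{1,1}$ with $0\le K''\le1/(\gamma L)$. The same holds for $E$, by Lemma \ref{lem:KE}(c). Now $n$ is the infimum of $E$ and of the functions $\Phi(n(z))+K(\cdot-z)$, $z\ge0$. It is therefore semiconcave, with $n''\le1/(\gamma L)$. Together with $q_1\le n'\le\qmax$ and \eqref{eq:v}, this gives the total variation bound.

Suppose that $n$ is differentiable at $y$ and that $z>0$ is a predecessor of $y$. By \eqref{eq:sub}, $n$ is touched from above at $y$ by $\Phi(n(z))+K(\cdot-z)$. It is touched from below at $z$ by the $C^1$ function $\Phi^{-1}(n(y)-K(y-\cdot))$. By semiconcavity, $n$ is differentiable at $z$, and
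\begin{equation}\label{eq:EL}
n'(y)=K'(y-z)=\Phi'(n(z))\,n'(z).
\end{equation}

\smallskip\noindent
\textbf{STEP 2}: the initial interval. Let $k_+=\max\{1,\sup\Phi'\}$ and let $D^+$ be the upper right derivative. By Lemma \ref{lem:KE}(c), for each $y\ge0$ either $n(y)=E(y)$ with $y<d_0$, or $y$ has a predecessor $z$, possibly zero. In the first case $D^+n(y)\le q_0$. In the second, \eqref{eq:sub} gives $D^+n(y)\le k_+D^+n(z)$. Hence $D^+n\le q_0k_+^j$ on $[0,(j+1)L)$. With Proposition \ref{prop:n}(a), we get
\begin{equation}\label{eq:init}
|n'-q_0|\le C\eps\qquad\text{on }[0,3d_*].
\end{equation}

\smallskip\noindent
\textbf{STEP 3}: a two-sided estimate. Let $\delta=C_1\eps$ with $C_1$ large. We claim that, at every point $y>0$ of differentiability,
\begin{equation}\label{eq:two}
n(y+h)-n(y)\le n'(y)\big(h+\delta|h|+\delta h^2\big)\qquad\text{if }|h|\le d_*,\ y+h\ge0 .
\end{equation}
For $y\le2d_*$ this follows from \eqref{eq:init}. For $y>2d_*$ we use induction on $\lceil y/L\rceil$. There is a predecessor $z>d_*$. Put $d=y-z$ and $q=n'(y)$, and write $h=(1+\eps)h_1$. For small $\eps$ both $z+h_1$ and $d+\eps h_1$ are positive, so
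\[
n(y+h)\le\Phi(n(z+h_1))+K(d+\eps h_1).
\]
Expand $\Phi$ and $K$ to second order, and use \eqref{eq:EL} and \eqref{eq:two} at $z$. This gives
\[
n(y+h)-n(y)\le q\big(h_1+\delta|h_1|+\delta h_1^2\big)+q\eps h_1+C\eps^2h_1^2,
\]
with $C$ independent of $C_1$. Since $q\delta(h^2-h_1^2)\ge2q_1C_1\eps^2h_1^2$, the last term is absorbed when $C_1\ge C/(2q_1)$. This proves \eqref{eq:two}.

\smallskip\noindent
\textbf{STEP 4}: conclusion. Let $y>2d_*$ be a point of differentiability. Set $\bar\rho=\mathcal M(y)/L$ and $\bar d=L/f'(\bar\rho)\in[L,d_*]$. By \eqref{eq:two} with $h=-\bar d$, by \eqref{eq:sub} and by Lemma \ref{lem:KE}(a),
\[
(1-C\eps)\,\bar d\,n'(y)\le n(y)-n(y-\bar d)\le\mathcal M(y-\bar d)+K(\bar d)\le\bar d f(\bar\rho)+C\eps .
\]
Next apply \eqref{eq:two} at a predecessor $z$, with $h=d=y-z$:
\[
(1+C\eps)\,d\,n'(z)\ge n(y)-n(z)=\mathcal M(z)+K(d)\ge d\,f\big(\mathcal M(z)/L\big).
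\]
In view of \eqref{eq:EL} and Step 1, these two inequalities give $|n'(y)-f(\mathcal M(y)/L)|\le C\eps$. For $y\le2d_*$ the same bound follows from \eqref{eq:init}, because $q_0=f(\mathcal M(0)/L)$.

Finally, $f^*/v=n'$ and $\In/v=\Phi'(n)\,n'$ at $y=V(t)$, which proves \eqref{eq:slow}. In particular $\In/v\le f(\rho_2)+C\eps<\qmax$, so the road is in free flow.
\end{Proof}

\begin{remark}
Gain variations of slope $\eps^2$ may act in resonance with the travel time for an unlimited period. Step 3 shows that the nonlinearity stops the response at size $\eps$. A similar square root law is known for resonant gas oscillations in a tube \cite{Ch}.
\end{remark}

\subsection{Taut string policy}
We now turn to Problem \ref{pb} with a prescribed speed range. No relation between $\In$ and $f^*$ is assumed, so the target may be far from attainable. Let $g$ be the inverse of $f$ on $[0,\rhocr]$.

\begin{hypothesis}\label{hyp:2}
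The flux is uniformly concave or of Newell-Daganzo type. The speeds satisfy $\vmin<\bar v<\vmax$ and $\fmax<\qmax\vmin$. The initial density is the constant $\rho_0=g(\In(0)/\bar v)$. The flows $\In$ and $f^*$ are $\eps^2$-Lipschitz, and $T\ge1/\eps$.
\end{hypothesis}
In this subsection, constants and the required smallness of $\eps$ depend only on $f,L,\fmin,\fmax,\vmin,\bar v,\vmax$.

For $t<0$ set $\In(t)=\In(0)$ and $v(t)=\bar v$. By Lemma \ref{lem:KE}, $E(y)=\min_{z\le0}[m_0+q_0z+K(y-z)]$. So \eqref{eq:exit} shows that the number of cars under a policy $v$ is
\begin{equation}\label{eq:Mv}
M_v(t):=A(t)-N(t,L)=\max_{s\le t}\Big[\int_s^t\In-K\Big(\int_s^tv\Big)\Big].
\end{equation}
For a constant $w\in[\vmin,\vmax]$, define
\[
S_w(t)=\max_{s\le t}\Big[\int_s^t\In-K\big(w(t-s)\big)\Big].
\]
Since $K$ is nondecreasing, every admissible policy satisfies $S_{\vmax}\le M_v\le S_{\vmin}$. Also $M_{\bar v}=S_{\bar v}$.

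\begin{lemma}\label{lem:S}
Under Hypothesis \ref{hyp:2} and for small $\eps$,
\[
|S_w''|\le3\eps^2,\qquad|S_w-Lg(\In/w)|\le C\eps^2.
\]
In particular $S_{\vmax}+c\le S_{\bar v}\le S_{\vmin}-c$ for a constant $c>0$.
\end{lemma}
\begin{Proof}
For the Newell-Daganzo flux, $K(d)=\rhocr(d-L)^+$ and $S_w(t)=\int_{t-L/w}^t\In$, so the claim is clear.

For a uniformly concave flux, a maximizer $s$ satisfies $\In(s)=wK'(w(t-s))$, that is,
\[
t=s+\frac{L}{w\,f'(g(\In(s)/w))}.
\]
For small $\eps$ the right-hand side has slope at least $1/2$ in $s$. So $s=s(t)$ is unique and $2$-Lipschitz, and $t-s\le C$. Differentiating the maximum gives $S_w'(t)=\In(t)-\In(s(t))$, hence the first bound. The second follows from $K(w(t-s))=(t-s)\In(s)-Lg(\In(s)/w)$.
\end{Proof}

Consider the convex problem of minimizing
\[
I(U)=\int_0^T(\In-f^*-U')^2dt
\]
over the set
\[
\mathcal C=\{U\in H^1(0,T):\ U(0)=m_0,\ S_{\vmax}\le U\le S_{\vmin}\}.
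\]
This is a classical taut string problem, see \cite{Da}, and it has a unique solution $U^\circ$. Since $M_v\in\mathcal C$ and $J(v)=I(M_v)$ for every admissible $v$, we have
\begin{equation}\label{eq:lower}
I(U^\circ)\le J^*(T).
\end{equation}

\begin{definition}
Given $\vartheta\in[0,1]$, let $U=(1-\vartheta)U^\circ+\vartheta S_{\bar v}$. For a uniformly concave flux, the \textbf{taut string policy} $v^\sharp$ is the tracking policy for the target $\In-U'$, extended beyond $T$ as in the proof below. For the Newell-Daganzo flux, it is $v^\sharp=L\,\In/U$.
\end{definition}

\begin{theorem}\label{th:opt}
There are $\eps_0,C_0,C>0$, independent of $T$, such that under Hypothesis \ref{hyp:2} with $\eps\le\eps_0$ and $\vartheta=C_0\eps$, the policy $v^\sharp$ takes values in $[\vmin,\vmax]$ on $[0,T]$ and has total variation at most $C(1+T)$. Moreover:
\begin{enumerate}
\item[(a)] for a uniformly concave flux,
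\[
J(v^\sharp)-J^*(T)\le C\eps\,\big(J(\bar v)-J^*(T)\big);
\]
\item[(b)] for the Newell-Daganzo flux,
\[
J(v^\sharp)-J^*(T)\le C\eps\,\big(J(\bar v)-J^*(T)\big)+C(\eps^2+\eps^4T).
\]
\end{enumerate}
Both inequalities also hold with $I(U^\circ)$ in place of $J^*(T)$.
\end{theorem}
\begin{Proof}
By \eqref{eq:lower}, when $C\eps\le1$ it suffices to prove the versions with $I(U^\circ)$.

Apply Lemma \ref{lem:string} of the Appendix to $U^\circ-\int_0^t(\In-f^*)$. Its obstacles have second derivatives bounded by $5\eps^2$, so $|U''|\le7\eps^2$. By Lemma \ref{lem:S}, $U/L$ lies in a fixed compact subset of $(0,\rhocr)$. As $T\ge1/\eps$, the argument of Step 1 above gives $|U'|\le C\eps$.

For a uniformly concave flux, extend $U$ to $\R^+$ by letting $U'$ go linearly to zero over a time $c_3/\eps$ and vanish afterwards. If $c_3$ is a small constant, $U/L$ stays in a fixed compact subset of $(0,\rhocr)$, and $|U''|\le C\eps^2$. The target $\In-U'$ takes values in $[\fmin/2,2\fmax]$, and its mass balance is $U$. Theorem \ref{th:slow}, with $C\eps$ in place of $\eps$, gives the total variation bound and
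\begin{equation}\label{eq:adm}
|\In/v^\sharp-f(U/L)|\le C\eps,
\end{equation}
with $C$ independent of $\vartheta$. For the Newell-Daganzo flux, the left-hand side of \eqref{eq:adm} is zero and $v^\sharp$ is $C\eps$-Lipschitz.

On $[0,T]$ we have $S_{\vmax}+c\vartheta\le U\le S_{\vmin}-c\vartheta$. Since $f'$ has a positive lower bound on compact subsets of $(0,\rhocr)$, Lemma \ref{lem:S} gives
\[
\frac{\In}{\vmax}+c'\vartheta-C\eps^2\le f\Big(\frac UL\Big)\le\frac{\In}{\vmin}-c'\vartheta+C\eps^2
\]
for some $c'>0$. By \eqref{eq:adm}, $\vmin\le v^\sharp\le\vmax$ if $C_0$ is large.

\smallskip\noindent
\textbf{CASE (a)}. The modified target is tracked exactly. By convexity,
\[
J(v^\sharp)=I(U)\le(1-\vartheta)I(U^\circ)+\vartheta J(\bar v).
\]

\smallskip\noindent
\textbf{CASE (b)}. Set $U=m_0$ for $t<0$, and define $\tau=\tau(t)$ by $\int_\tau^tv^\sharp=L$. Formula \eqref{eq:Mv} gives
\[
M_{v^\sharp}(t)=\int_\tau^t\In=\frac1L\int_\tau^tUv^\sharp,\qquad
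M_{v^\sharp}'(t)=\frac{v^\sharp(t)}L\big(U(t)-U(\tau)\big).
\]
Hence $\zeta=M_{v^\sharp}-U$ satisfies $\zeta(0)=0$ and $|\zeta|+|\zeta'|\le C\eps$. For $t\ge L/\vmin$ we have $\tau\ge0$, so that
\[
U(t)-U(\tau)=U'(t)(t-\tau)+O(\eps^2),\qquad v^\sharp(t)(t-\tau)=L+O(\eps),
\]
and $|\zeta'(t)|\le C\eps^2$. Thus $\|\zeta'\|_2^2\le C(\eps^2+\eps^4T)$.

Let $\mathcal L$ be the differential of $I$ at $U^\circ$. Then $\mathcal L(W-U^\circ)\ge0$ for all $W\in\mathcal C$. With $D=S_{\bar v}-U^\circ$, we have
\[
\Gamma:=J(\bar v)-I(U^\circ)=\mathcal L(D)+\|D'\|_2^2,
\]
and both terms are nonnegative. The function $\varphi=M_{v^\sharp}-U^\circ=\vartheta D+\zeta$ vanishes at $0$ and is bounded by $C\eps$. By Lemma \ref{lem:S}, $S_{\bar v}-\varphi/(C_2\eps)\in\mathcal C$ for a suitable constant $C_2$. Therefore $\mathcal L(\varphi)\le C_2\eps\,\mathcal L(D)$, and
\[
J(v^\sharp)-I(U^\circ)=\mathcal L(\varphi)+\|\varphi'\|_2^2\le C_2\eps\Gamma+2\vartheta^2\Gamma+2\|\zeta'\|_2^2 .
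\]
This is the required estimate.
\end{Proof}

\begin{remark}
To see the size of the additive error in (b), take $\In=1$ and $f^*=1+a\eps\cos(\eps t)$, with $a$ small and fixed. Then $I(U^\circ)=0$ and $J(\bar v)$ is of order $\eps^2T$. The additive error is a fraction $O(\eps)$ of this quantity.
\end{remark}

\section{Resonant test cases}\label{sec:tests}
We give two examples, both with the constant target $f^*=1$. The first shows that the condition $p\le\alpha$ in Theorem \ref{th:main} is sharp. The second shows that, for the Newell-Daganzo flux, even the average cost need not tend to zero.

\subsection{Test I: periodic inflow}
For $0<\alpha\le1$ and $m>0$, let
\begin{equation}\label{eq:test1}
\xi(t)=\frac m{2\pi}\Big|\sin\frac{\pi t}m\Big|^{1+\alpha},\qquad\In=1+\xi',\qquad f^*=1,\qquad\rho_0=\frac mL .
\end{equation}
Then $\sup|\xi'|<1$, the inflow is $\alpha$-H\"older, and $M=m+\xi\in[m,2m]$. For $\alpha=1$ the inflow is $1+\frac12\sin(2\pi t/m)$.

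\begin{theorem}\label{th:sharp}
Suppose that $\rho-f(\rho)\le c_2\rho^{1+p}$ for some $p>\alpha$. For every sufficiently small $m$, the tracking policy for the data \eqref{eq:test1} is unbounded.
\end{theorem}
\begin{Proof}
Here $n=V^{-1}$ and $\Phi(t)=t+m+\xi(t)$. By \eqref{eq:sub}, $V(\Phi(t))\ge V(t)+L$. Hence
\begin{equation}\label{eq:laps}
V(km)-V(lm)\ge(k-l)L\qquad\text{for integers }0\le l\le k.
\end{equation}

Consider a chain $y_0<\dots<y_j$ in which each point is a predecessor of the next. Put
\[
x_i=n(y_i)-im,\qquad b_i=y_{i+1}-y_i-L,\qquad\Delta_i=x_{i+1}-x_i .
\]
Then $\Delta_i=\xi(x_i)+K(L+b_i)$. Since $\xi$ is $1$-Lipschitz, $\xi\le2\Delta_i$ on $[x_i,x_{i+1}]$. Lemma \ref{lem:kernel} gives
\[
b_i\le C\big(\Delta_i+\Delta_i^{p/(1+p)}\big)\le\int_{x_i}^{x_{i+1}}w,\qquad w=C\big(1+2\xi^{-1/(1+p)}\big),
\]
with $C$ independent of $m$. Because $\alpha<p$, the $m$-periodic function $w$ is locally integrable, and $\int_0^mw=O(m^{p/(1+p)})$. Fix $m$ so small that $\int_0^mw\le L/4$ and $2m<L\rhocr$.

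Let $0<\delta<m/2$ and $\phi(x)=x+\xi(x)$. The map $\phi$ is strictly increasing and commutes with translation by $m$, and its iterates at $\delta$ tend to $m$. Choose $j$ with $\phi^j(\delta)\ge m-\delta$. By Lemma \ref{lem:memory}, for large $k$ there is a chain of $j$ steps ending at $y_j=V(km-\delta)$. Since $\phi^j(x_0)\le x_j=(k-j)m-\delta$, we have $x_0\le(k-j-1)m+\delta$.

Let $l$ be the smallest integer with $x_0\le lm+\delta$. Then $l\ge0$ and $r:=k-j-l\ge1$, and $[x_0,x_j]$ is contained in $r+1$ periods. Consequently
\[
V(km-\delta)-V(lm+\delta)\le y_j-y_0\le jL+\frac{(r+1)L}4\le(k-l)L-\frac L2 .
\]
Comparing with \eqref{eq:laps}, we obtain
\[
\int_{km-\delta}^{km}v+\int_{lm}^{lm+\delta}v\ge\frac L2 .
\]
So $\|v\|_\infty\ge L/(4\delta)$, and $\delta$ is arbitrary.
\end{Proof}

\subsection{Test II: almost constant inflow}
In Test I a controller could accept a finite error in order to change the number of cars, and so try to leave the resonance. The next inflow is resonant for every number of cars.

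\begin{theorem}\label{th:ND}
For every $\eps\in(0,1)$ there is a Lipschitz inflow with
\[
|\In-1|\le\eps^2,\qquad|\In'|\le\eps^2,\qquad\Big|\int_0^t(\In-1)\Big|\le\eps^2\quad\text{for all }t,
\]
that has the following property. For the target $f^*=1$, every Newell-Daganzo flux, every $L$, every constant $\rho_0\in(0,\rhocr)$ and every speed range with $\sup\In\le\rhocr\vmin$,
\[
\liminf_{T\to\infty}\frac{J^*(T)}T>0 .
\]
\end{theorem}
\begin{Proof}
Let $a\in(0,1/2)$, $P=a^{-1/2}$ and $Q=\lceil4\pi/a\rceil$. Choose a sequence $(k_i)$ in $\{1,\dots,Q\}$ in which every finite word has positive frequency, for instance a normal sequence. On $[iP,(i+1)P]$ define
\[
\xi(t)=\frac{aP}{2\pi k_i}\sin\frac{2\pi k_it}P,\qquad\In(t)=1+\xi'(t)=1+a\cos\frac{2\pi k_it}P .
\]
The inflow is continuous, and $\xi,\xi',\xi''$ are all $O(\sqrt a)$. So the three bounds hold for small $a$.

Let $R=\vmax/\vmin$. Choose integers $j$ and $l$ with $(1-a/2)^j\le1/(2R)$ and $(l-1)P\ge jL/\vmin$. Call \emph{window} a time interval $W$ of length $QlP$ on which the sequence takes the value $1$ for $l$ times, then the value $2$ for $l$ times, and so on up to $Q$. Disjoint windows occur with positive frequency. It therefore suffices to bound the cost on a window from below, uniformly in $W$ and in the policy $v$.

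Define $\sigma(s)$ by $\int_s^{\sigma(s)}v=L$. Since $K(d)=\rhocr(d-L)^+$ and $\In\le\rhocr v$, formula \eqref{eq:exit} and Lemma \ref{lem:KE}(c) give $N(\sigma(s),L)=A(s)$. Let $\zeta(t)=N(t,L)-t$, let $t_1$ be the left endpoint of $W$, and put
\[
m=m_0-\zeta(t_1),\qquad\eta=\sup_W|\zeta-\zeta(t_1)| .
\]
Then
\begin{equation}\label{eq:near}
|\sigma(s)-s-m-\xi(s)|\le\eta\quad\text{if }\sigma(s)\in W,\qquad\eta^2\le|W|\int_W(\Out-1)^2 .
\end{equation}
We show that $\eta':=Q\eta/P\ge a/(8\pi R)$, which concludes the proof. Suppose not.

By Dirichlet's approximation theorem, there are $k\in\{1,\dots,Q\}$ and an integer $r$ such that $\beta=km/P-r$ satisfies $|\beta|\le1/Q\le a/(4\pi)$. Let $W_k$ be the part of $W$ where the sequence equals $k$. In the variable $u=ks/P$, and as long as the orbit stays in $W_k$, \eqref{eq:near} says that $\sigma$ differs by at most $\eta'$ from
\[
u\mapsto F(u)+r+\beta,\qquad F(u)=u+\frac a{2\pi}\sin2\pi u .
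\]
On $Z=[1/3,2/3]$ we have $0<F'\le1-a/2$. Moreover $F$ moves both endpoints of $Z$ inward by $\sqrt3a/(4\pi)$, which exceeds $|\beta|+\eta'$.

Start from the first integer translate of $Z$ in $W_k$. By the choice of $l$, its first $j$ images under $\sigma$ stay in $W_k$, and each of them lies in an integer translate of $Z$. Their lengths satisfy $\lambda_0=1/3$ and $\lambda_{i+1}\le(1-a/2)\lambda_i+2\eta'$. Therefore
\[
\lambda_j\le\frac1{6R}+\frac{4\eta'}a<\frac1{3R}.
\]
On the other hand, $\sigma$ preserves the measure $v\,dt$, so $\lambda_j\ge\lambda_0/R=1/(3R)$. This is a contradiction.
\end{Proof}

\begin{remark}
Take the same flows with a uniformly concave flux and a constant $\rho_0\in(0,\rhocr)$. For small $\eps$, Theorem \ref{th:slow} gives zero cost on every horizon, in free flow, with speeds within $C\eps$ of $1/f(\rho_0)$. Replacing a curved fundamental diagram by a triangular one can therefore turn a zero optimal cost into one that grows linearly.
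\end{remark}

\section{Conclusions}\label{sec:concl}
For a flux of order $p$ and $\alpha$-H\"older flows with $p\le\alpha\le1$, the mass balance is the only obstruction to tracking an outflow forever with a bounded speed limit, provided that entrance queues are allowed. For $p>\alpha$, and for the Newell-Daganzo flux, resonance is a second obstruction. Under Hypothesis \ref{hyp:2}, a convex problem gives an almost optimal policy together with a lower bound that certifies it.

We have not solved Problem \ref{pb} for rapidly varying flows with active speed bounds. Other open questions are the extension of Theorem \ref{th:opt} to congested roads, and whether the additive error in its part (b) can be removed by a different policy.

\section*{Appendix}
\begin{lemma}\label{lem:kernel}
If the upper bound in \eqref{eq:order} holds, there is $c>0$ such that
\[
K(L+b)\ge c\,b\min\{b,1\}^{1/p}\qquad\text{for all }b\ge0.
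\]
If $f$ has order $p$, then \eqref{eq:Kinc} holds. The constants depend only on $f$, $p$ and $L$.
\end{lemma}
\begin{Proof}
We have
\[
K(L+b)=\max_\rho\big[b\rho-(L+b)(\rho-f(\rho))\big].
\]
For $b\le1$, choosing $\rho=sb^{1/p}$ with $s$ small and fixed gives $K(L+b)\ge cb^{1+1/p}$. For $b\ge1$, convexity and $K(L)=0$ give $K(L+b)\ge cb$.

If the lower bound in \eqref{eq:order} also holds, then
\[
K(L+b)\le\max_{\rho\ge0}\big[b\rho-Lc_1\rho^{1+p}\big]=Cb^{1+1/p}.
\]
By convexity,
\[
\frac{K(L+b)}b\le K'((L+b)^-)\le\min\Big\{\frac{K(L+2b)}b,\ \qmax\Big\}.
\]
So $K'((L+b)^-)$ is bounded above and below by positive multiples of $\min\{b,1\}^{1/p}$. Now \eqref{eq:Kinc} follows from $K(d+\eta)-K(d)\le\eta K'((d+\eta)^-)$ and
\[
\min\{b+\eta,1\}^{1/p}\le2^{1/p}\big(\min\{b,1\}^{1/p}+\eta^{1/p}\big).
\]
\end{Proof}

The last lemma is a standard fact on obstacle problems \cite{KS}. We include its one-dimensional proof.

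\begin{lemma}\label{lem:string}
Let $u_-<u_+$ be $C^{1,1}$ functions on $[0,T]$ with $|u_\pm''|\le\kappa$. Let $u$ minimize $\int_0^T(u')^2$ among the functions with a given value at $0$ and with $u_-\le u\le u_+$. Then $u'$ is $\kappa$-Lipschitz.
\end{lemma}
\begin{Proof}
The statement is local in $(0,T)$, so by symmetry we may work on an open interval where $u<u_+$. Nonnegative variations show that $u$ is concave there. Variations of both signs show that it is affine on each component of $\{u>u_-\}$. At a contact point, the concave function $u$ is touched from below by $u_-$, so it is differentiable with $u'=u_-'$. Thus $u$ is concave and differentiable, hence $C^1$.

If $[t_1,t_2]$ contains no contact point, then $u'(t_1)=u'(t_2)$. Otherwise let $s_1$ and $s_2$ be its first and last contact points. Then
\[
|u'(t_2)-u'(t_1)|=|u_-'(s_2)-u_-'(s_1)|\le\kappa(t_2-t_1).
\]
\end{Proof}

\end{document}
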